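# THE EXACT COMPETITIVE RATIO OF GREEDY ROUTING BETWEEN TWO TERMINALS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider online routing in directed networks when all commodities share one source and one destination. Demands can be split but not rerouted, and arc prices are polynomials in the load with nonnegative coefficients and degree at most $d$. For every $d\ge1$ we determine the competitive ratio of the greedy algorithm SEQ of Harks, Heinz, and Pfetsch exactly. It equals $1.1776\ldots$ for affine prices and $(1+o(1))\,2^d/(e\sqrt d)$ for large $d$. With arbitrary terminals the known tight values are $4$ and $(d+1)^{d+1}$. We also show that the best ratio of any online algorithm, deterministic or randomized, is $\Theta(2^d/d)$. Thus SEQ misses the best possible guarantee by a factor of order $\sqrt d$. It is not the best online algorithm for affine prices either.

## 1. INTRODUCTION

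In the *Online Multicommodity Routing Problem* (ONLINEMCRP) of Harks, Heinz, and Pfetsch [9, 10], demands appear one at a time and are routed for good. Each demand may be spread over several paths. On every arc it pays the integral of a load dependent price over the load that it adds. The greedy algorithm SEQ routes each demand as cheaply as the earlier decisions permit.

We study the case in which all demands have the same source and the same destination. It describes, for instance, a provider who repeatedly buys capacity between two sites under binding contracts. An online algorithm then knows what kind of traffic will come, and only the final amount is unknown. How much does this ignorance cost?

Theorem 3.8 of the report [9] states that it costs nothing, because SEQ is optimal. This is not correct in general networks (see Proposition 3.1), and the journal version [10] restricts the statement to parallel arcs. We do not claim the failure itself as new. To our knowledge, however, it has not been asked what the correct ratio is, or whether SEQ is the right algorithm for this case.

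For arbitrary terminals, greedy routing is well understood. With $K$ commodities and affine prices, SEQ is $4K^2/(1+K)^2$-competitive [9, 10]. For degree $d$, the tight bound $(d+1)^{d+1}$ was obtained by Harks, Heinz, Pfetsch, and Vredeveld [11] in a model with time windows, by Farzad, Olver, and Vetta [6] for priority based routing, and by Vinci [14] for nonatomic one-round walks. For unsplittable requests, see Caragiannis [3] and Li, Li, and Nagarajan [12]. We know of no smaller published bound for common terminals in general networks.

More is known on series-parallel networks. There, optimal arc loads can be chosen nondecreasing in the demand, see Cominetti, Dose, and Scarsini [4, Proposition 3.10], and this makes SEQ optimal. An earlier result of this type for linear costs and capacities is due to Bein, Brucker, and Tamir [1]. Gkatzelis, Kollias, Sgouritsa, and Tan [7] give a $4$-competitive online algorithm for series-parallel networks in a cost sharing setting.

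In selfish routing, common terminals do not improve the worst case for polynomial latencies. This was shown by Roughgarden [13] for nonatomic games and by Hao and Michini [8] for unweighted atomic games. Irrevocable routing turns out to behave differently.

Our main result, Theorem 3.2, gives the exact competitive ratio $\rho_d$ of SEQ for common terminals and polynomial prices with nonnegative coefficients and degree at most $d$. The first values, rounded, are as follows.

| $d$ | 1 | 2 | 3 | 4 | $d\to\infty$ |
|---|---|---|---|---|---|
| arbitrary terminals | 4 | 27 | 256 | 3125 | $(d+1)^{d+1}$ |
| common terminals | 1.178 | 1.57 | 2.32 | 3.72 | $\sim 2^d/(e\sqrt d)$ |

The upper bound (Section 3.1) uses the fact that the source-destination distance must grow whenever the prices change. A Hardy-type inequality turns this fact into a sharp estimate. The lower bound (Section 3.2) uses acyclic networks that behave like a single congested resource.

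In Section 4 we show, for the same instances, that the best ratio of any online algorithm lies between $\frac1{10}\cdot\frac{2^d}{d+1}$ and $7\cdot\frac{2^d}{d+1}$. For affine prices it lies between $\frac{13}{12}$ and $\frac76$, and hence below $\rho_1$. The model is fixed in Section 2, and Section 5 lists what remains open.

## 2. PROBLEM DESCRIPTION

An instance consists of a directed network $D=(V,A)$, a source $s$, a destination $t\neq s$ reachable from $s$, and price functions
$$p_a(z)=\sum_{j=0}^d\alpha_{aj}z^j,\qquad \alpha_{aj}\ge0,\quad a\in A .$$
We call this an *instance of degree $d$*. Throughout, $d\ge1$ and $n:=d+1$. A *flow* is a nonnegative $s$-$t$ flow $f\in\mathbb R_+^A$, and $|f|$ is its value. Its cost is
$$C(f)=\sum_{a\in A}\int_0^{f_a}p_a(z)\,dz .$$
The function $C$ is convex with gradient $p(f):=(p_a(f_a))_{a\in A}$. We write $\Phi(u)$ for the minimum cost of a flow of value $u$.

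A sequence $\sigma$ of commodities with demands $b_1,\dots,b_K>0$ is revealed online. Put $U_k:=b_1+\dots+b_k$ and $U_0:=0$. An online algorithm ALG knows the network and the prices, and it must fix a flow $f^k$ of value $b_k$ before it learns whether further commodities exist. Commodity $k$ pays the increase in $C$ that it causes. Hence
$$\mathrm{ALG}(\sigma)=C(f^1+\dots+f^K),\qquad \mathrm{OPT}(\sigma)=\Phi(U_K).$$
The *competitive ratio for degree $d$* is the infimum of all $c$ such that $\mathrm{ALG}(\sigma)\le c\cdot \mathrm{OPT}(\sigma)$ for all instances of degree $d$ and all finite sequences. For randomized algorithms we take the expected cost on sequences fixed in advance.

The algorithm SEQ chooses $f^k$ to minimize $C(f^1+\dots+f^k)$. Let $\lambda(f)$ be the length of a shortest $s$-$t$ path under the arc lengths $p(f)$. Path decomposition gives
$$\langle p(f),h\rangle\ge |h|\,\lambda(f)\qquad\text{for all flows } f,h. \tag{1}$$
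The first order optimality conditions take the following form, see Dafermos and Sparrow [5] and [9, Lemma 2.2].

**Lemma 2.1.** *Let $F$ be a flow. A flow $h$ minimizes $C(F+h)$ among the flows of its value if and only if $\langle p(F+h),h\rangle=|h|\,\lambda(F+h)$.*

**Remark 2.2.** A nonconstant price is strictly increasing, so all minimizers agree on the arcs with nonconstant price. The minimum cost of the next commodity depends only on the loads of these arcs. Hence $\mathrm{SEQ}(\sigma)$ does not depend on how ties are broken.

**Remark 2.3.** Multiplying all demands by $\gamma>0$ and replacing $p_a(z)$ by $p_a(z/\gamma)$ multiplies all flows and costs by $\gamma$. In the analysis of SEQ we may therefore prescribe the total demand.

## 3. COMPETITIVE ANALYSIS OF SEQ

We first check that there is a loss to be measured.

**Proposition 3.1.** *There is an instance of degree $1$ with two commodities for which $\mathrm{SEQ}(\sigma)=\frac{37}{32}\,\mathrm{OPT}(\sigma)$.*

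*Proof.* Take the network of Braess [2]. The arcs $(s,v)$ and $(v',t)$ have price $z$, the arcs $(s,v')$ and $(v,t)$ have price $1$, and $(v,v')$ has price $0$. A flow of value $u$ that sends $\eta$ over $(v,v')$ costs at least
$$u-\eta+\tfrac14(u+\eta)^2, \tag{2}$$
with equality if the rest is divided evenly between the other two paths. Let $b_1=1$ and $b_2=3$. For the first commodity SEQ chooses $\eta=1$. For $u=4$, expression (2) equals $8+\eta+\eta^2/4$. Thus $\mathrm{SEQ}(\sigma)=37/4$ and $\mathrm{OPT}(\sigma)=8$. $\square$

The proof of [9, Theorem 3.8] assumes that a path not used by the last commodity keeps its price. Here the path $(s,v,v',t)$ does not, because it shares arcs with the paths that are used.

To state the correct ratio, define for $x>1$
$$\omega:=\frac{x^d-1}{d},\qquad \theta:=\omega\bigl(1-e^{-2/(n\omega)}\bigr),\qquad T:=\theta+x-1,$$
and consider the equation
$$(\omega+x-1)\,T^d=\omega+x^d(x-1). \tag{3}$$
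With $m:=(1+x+\dots+x^{d-1})/d$ it reads
$$T^d=\frac{m+x^d}{m+1}. \tag{4}$$
As $x\downarrow1$, the left side of (4) tends to $0$ and the right side to $1$. The left side is at least $(x-1)^d$. The right side is at most $1+dx$, and it equals $(1+x)/2$ if $d=1$. So the left side is larger for large $x$, and a solution exists. We fix one.

**Theorem 3.2.** *For common terminals and polynomial prices with nonnegative coefficients and degree at most $d$, the competitive ratio of SEQ equals*
$$\rho_d:=\frac{\omega+x-1}{T}.$$
*The ratio is approached on acyclic networks in which every price is a constant or a multiple of $z^d$.*

In particular, $\rho_d$ does not depend on the chosen solution of (3). We evaluate it before proving the theorem.

**Proposition 3.3.** *We have $\rho_1=4/(1+2\zeta)=1.1776\ldots$, where $\zeta>0$ solves $\zeta+e^{-\zeta}=\frac32$. As $d\to\infty$, we have $\rho_d\sim 2^d/(e\sqrt d)$.*

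*Proof.* For $d=1$ put $\zeta=1/\omega$. Then $T=\omega(2-e^{-\zeta})$, and (4) says $T=1+\omega/2$. This gives the equation for $\zeta$, and $\rho_1=2\omega/T=4/(1+2\zeta)$.

In general, (4) yields $1\le T^d\le1+dx\le(2d+1)T$, since $x\le T+1$. Hence $T\to1$. As $0<\theta\le2/n$, it follows that $x\to2$, $\omega\to\infty$, $m\to\infty$, and $\theta\sim2/d$. Moreover $x^d/m\sim d$, so (4) gives $T^d\sim d$. Therefore
$$x=1+T-\theta=2+\frac{\ln d-2+o(1)}{d},$$
and $\rho_d\sim x^d/d\sim2^d/(e\sqrt d)$. $\square$

### 3.1. THE UPPER BOUND

We connect the flows produced by SEQ by a curve along which the marginal cost is the shortest path length. The curve need not be monotone on the arcs.

**Lemma 3.4.** *There are flows $f(u)$ of value $u\in[0,U_K]$, leading from $f(0)=0$ to the total flow $f(U_K)$ of SEQ, such that $\lambda(u):=\lambda(f(u))$ has the following properties.*

*i) The function $\lambda$ is continuous and nondecreasing, and $\mathrm{SEQ}(\sigma)=\int_0^{U_K}\lambda(u)\,du$.*

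*ii) If $j\ge1$ and $\alpha_{aj}>0$, then $g_{aj}(u):=f_a(u)^{(j+1)/2}$ is absolutely continuous. Summing over these pairs $(a,j)$, we have almost everywhere*
$$\lambda'\ge\sum_{a,j}\alpha_{aj}\frac{4j}{(j+1)^2}\,(g_{aj}')^2 .$$

*Proof.* Let $F=f^1+\dots+f^{k-1}$. For $u\in[U_{k-1},U_k]$ put $f(u)=F+h(u)$, where $h(u)$ minimizes $C(F+h)$ among the flows of value $u-U_{k-1}$. At the endpoints choose $h=0$ and $h=f^k$.

Let $u<v$ lie in this interval, and let $\Delta=f(v)-f(u)=h(v)-h(u)$. Then
$$\lambda(u)(v-u)\le\langle p(f(u)),\Delta\rangle\le C(f(v))-C(f(u))\le\langle p(f(v)),\Delta\rangle\le\lambda(v)(v-u). \tag{5}$$
The outer inequalities follow from Lemma 2.1 and (1), and the inner ones from convexity. Thus $\lambda$ is nondecreasing, and Riemann sums give the formula in i).

By the Cauchy-Schwarz inequality applied to $\int_{z_1}^{z_2}z^{(j-1)/2}\,dz$, all $z_1,z_2\ge0$ and $j\ge1$ satisfy
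$$\frac{4j}{(j+1)^2}\Bigl(z_2^{(j+1)/2}-z_1^{(j+1)/2}\Bigr)^2\le(z_2^j-z_1^j)(z_2-z_1).$$
Together with (5), this yields
$$\sum_{a,j}\alpha_{aj}\frac{4j}{(j+1)^2}\bigl(g_{aj}(v)-g_{aj}(u)\bigr)^2\le\langle p(f(v))-p(f(u)),\Delta\rangle\le(\lambda(v)-\lambda(u))(v-u).$$
By Cauchy-Schwarz again, the absolute increments of $g_{aj}$ on disjoint intervals of total length $\varepsilon$ add up to $O(\sqrt\varepsilon)$. So $g_{aj}$ is absolutely continuous. Consequently all prices, and hence $\lambda$, are continuous in $u$. Dividing by $(v-u)^2$ and letting $v\downarrow u$ proves ii). $\square$

Next we define three functions on $[0,T]$. The function $y$ will be the load profile of the worst instances, while $w$ and $\nu$ serve as multipliers. For $0\le u<\theta$ let
$$w(u)=\omega-\theta+u,\qquad y(u)=\Bigl(\frac{n\omega}{2}\ln\frac{w(u)}{w(0)}\Bigr)^{2/n},\qquad \nu(u)=0 .$$
For $\theta\le u\le T$ let
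$$y(u)=1+u-\theta,\qquad w(u)=\frac{x^d-y(u)^d}{d\,y(u)^{d-1}},\qquad \nu(u)=2+(d-1)\frac{w(u)}{y(u)} .$$
Since $w(0)=\omega e^{-2/(n\omega)}$, both definitions give $w=\omega$, $y=1$, and $y'=1$ at $u=\theta$. The function $y$ is concave and increases from $0$ to $x$. Furthermore, $w,\nu\ge0$, $w(T)=0$, and $\nu=1-w'$ away from $\theta$. In the rest of Section 3, integrals without limits are taken over $[0,T]$.

**Lemma 3.5.** *i) For $0\le j\le d$ we have $\int y^j\nu\le\rho_dT^{j+1}$, with equality for $j=0$ and $j=d$.*

*ii) Every absolutely continuous function $g$ with $g(0)=0$ satisfies*
$$\int\frac{g^2}{y}\,\nu\le\frac4n\int w\,(g')^2,$$
*with equality for $g=\varphi:=y^{n/2}$.*

*Proof.* i) We have $\int\nu=T+w(0)=\omega+x-1=\rho_dT$. By (3),
$$\int y^d\nu=\int_1^x\frac{n\eta^d+(d-1)x^d}{d}\,d\eta=\omega+x^d(x-1)=\rho_dT^{n}.$$
Hölder's inequality gives the intermediate cases.

ii) The derivative $\varphi'$ is positive and continuous on $[0,T]$. On $[0,\theta]$ the product $w\varphi'$ equals the constant $n\omega/2$. On $[\theta,T]$ it equals $\frac n2wy^{(d-1)/2}$, and there $w'=-1-(d-1)w/y$. On both intervals we obtain $(w\varphi')'=-\frac n4\nu\varphi/y$. As $w(T)=0$,
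$$\int_v^T\frac{\varphi}{y}\,\nu=\frac4n\,w(v)\varphi'(v). \tag{6}$$
By Cauchy-Schwarz, $g(u)^2\le\varphi(u)\int_0^u(g')^2/\varphi'$, with equality for $g=\varphi$. Multiply by $\nu(u)/y(u)$, integrate over $u$, exchange the order of integration, and apply (6). $\square$

*Proof of the upper bound in Theorem 3.2.* By Remark 2.3 we may assume $U_K=T$. Let $f^*$ be an optimal flow of value $T$, and let $\xi=f^*/T$. By (1),
$$\lambda(u)\le\sum_{a,j}\alpha_{aj}\,\xi_a\,f_a(u)^j .$$
Since $\lambda$ is continuous, nonnegative, and nondecreasing, integration by parts gives
$$\int\lambda w'=-\lambda(0)w(0)-\int w\,d\lambda\le-\int w\lambda' .$$
Using $1=\nu+w'$, Lemma 3.4, and Lemma 3.5 ii), we get
$$\mathrm{SEQ}(\sigma)\le\int\lambda\nu-\int w\lambda'\le\sum_{a,j}\alpha_{aj}\int_\theta^T\Bigl(\xi_af_a(u)^j-\frac{jn}{(j+1)^2}\,\frac{f_a(u)^{j+1}}{y(u)}\Bigr)\nu(u)\,du .$$
Now $n\ge j+1$, and Young's inequality gives
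$$\xi_az^j-\frac{j}{j+1}\,\frac{z^{j+1}}{y}\le\frac{\xi_a^{j+1}y^j}{j+1}\qquad(z\ge0,\ y>0).$$
With Lemma 3.5 i) we conclude that
$$\mathrm{SEQ}(\sigma)\le\rho_d\sum_{a,j}\alpha_{aj}\frac{(T\xi_a)^{j+1}}{j+1}=\rho_d\,\mathrm{OPT}(\sigma).\qquad\square$$

### 3.2. THE LOWER BOUND

Imagine a single resource whose cost at load $Y$ is $Y^n$. A unit of demand can be served in several ways: option $i$ has a fixed charge $\ell_i$ and adds $q_i$ to the load.

Formally, a *menu* consists of rationals $q_1>\dots>q_M>0$ and reals $0\le\ell_1<\dots<\ell_M$ such that the numbers
$$\pi_i:=\frac{\ell_{i+1}-\ell_i}{q_i-q_{i+1}},\qquad 1\le i<M,$$
are strictly increasing. Put $\pi_0=0$ and $\pi_M=\infty$. The minimum in $\Lambda(\pi):=\min_i(\ell_i+q_i\pi)$ is attained by option $i$ whenever $\pi_{i-1}\le\pi\le\pi_i$.

We want to realize a menu by a network. The difficulty is that paths sharing an arc can be recombined into new paths. The next lemma ensures that this never helps.

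**Lemma 3.6.** *For every menu there is an acyclic network whose prices are constants or multiples of $z^d$, together with unit flows $r^1,\dots,r^M$ and linear functions $L,Y$ with nonnegative coefficients, such that:*

*i) $L(r^i)=\ell_i$ and $Y(r^i)=q_i$;*

*ii) $C(f)\ge L(f)+Y(f)^n$ for every flow $f$, with equality for nonnegative combinations of the $r^i$;*

*iii) $L(f)+\pi Y(f)\ge|f|\,\Lambda(\pi)$ for every flow $f$ and every $\pi\ge0$.*

*Proof.* Choose a positive integer $H$ such that all $Hq_i$ are integers. Let $N$ be a common multiple of these integers, and put $N_i=N/(Hq_i)$. Then $N_1<\dots<N_M$.

For $0\le k<N$ we introduce a *congested arc* $(v_k,v_k')$ with price $\frac nH(Nz/H)^d$. For each $i$ we add the following *connectors of type $i$*, whose constant prices are chosen below:
$$(s,v_k)\ \text{ for }k<N_i,\qquad(v_k',v_{k+N_i})\ \text{ for }k<N-N_i,\qquad(v_k',t)\ \text{ for }k\ge N-N_i .$$
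(Parallel connectors may be subdivided.) The network is acyclic. The congested arcs and the connectors of type $i$ form $N_i$ internally disjoint $s$-$t$ paths that cover every congested arc once. Let $r^i$ send $1/N_i$ along each of them.

Let $L(f)$ be the cost of $f$ on the connectors, and let $Y(f)$ be $1/H$ times the sum of the loads of the congested arcs. Then $Y(r^i)=q_i$. By convexity, the cost on the congested arcs is at least $Y(f)^n$, with equality if their loads are equal. This proves ii).

For $1\le l\le M$ define levels by
$$\kappa_l(s)=0,\qquad\kappa_l(v_k)=\lfloor k/N_l\rfloor,\qquad\kappa_l(v_k')=\lfloor k/N_l\rfloor+1,\qquad\kappa_l(t)=Hq_l .$$
Every connector $(v,v')$ of type $i$ satisfies
$$\kappa_l(v')-\kappa_l(v)\ge0\ \text{ if }l\le i,\qquad\kappa_l(v')-\kappa_l(v)\le0\ \text{ if }l\ge i. \tag{7}$$
Indeed, for a connector at $s$ or $t$ the difference is always nonnegative, and it vanishes if $N_l\ge N_i$. For the other connectors it is $\lfloor(k+N_i)/N_l\rfloor-\lfloor(k+N_l)/N_l\rfloor$.

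Let $l(z)$ be the index $l$ with $\pi_{l-1}\le z<\pi_l$, and define node potentials
$$\psi_\pi(v)=\frac1H\int_0^\pi\kappa_{l(z)}(v)\,dz .$$
By (7), the potential difference along a connector of type $i$ is maximal at $\pi=\pi_{i-1}$. This maximum is nonnegative, because $\psi_0=0$. We take it as the price of the connector. Finally, we add $\ell_1$ to the price of every connector leaving $s$.

The potential difference along a congested arc is $\pi/H$, and $\psi_\pi(t)-\psi_\pi(s)=\Lambda(\pi)-\ell_1$. Summing the potential differences weighted by $f$ gives iii). For $f=r^i$ and $\pi=\pi_{i-1}$ equality holds, which gives $L(r^i)=\ell_i$. $\square$

*Proof of the lower bound in Theorem 3.2.* For $0<\eta\le x$ let $S(\eta)=y'(y^{-1}(\eta))$. This function is continuous and nonincreasing, and it equals $1$ on $[1,x]$. For a positive integer $H$ put
$$S_H=\min\{H,\lfloor HS\rfloor/H\}.$$
Then $1\le S_H\le S$, and $S_H\to S$ pointwise. The step function $S_H$ takes rational values $q_1>\dots>q_M=1$ on consecutive intervals with endpoints $0=\eta_0<\dots<\eta_M=x$. Set
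$$\ell_1=0,\qquad \ell_{i+1}=\ell_i+(q_i-q_{i+1})\,n\eta_i^d .$$
This is a menu with $\pi_i=n\eta_i^d$ for $i<M$. In the network of Lemma 3.6 we release the demands $b_i=(\eta_i-\eta_{i-1})/q_i$ for $i=1,\dots,M$.

We claim that SEQ may route commodity $i$ by $b_ir^i$. Suppose that it has produced $F=\sum_{l<i}b_lr^l$. Then $Y(F+b_ir^i)=\eta_i$. Let $\pi=n\eta_i^d$, so that $\Lambda(\pi)=\ell_i+q_i\pi$. For any flow $h$ of value $b_i$, Lemma 3.6 and the convexity of $Y^n$ give
$$C(F+h)\ge L(F)+L(h)+\eta_i^n+\pi\bigl(Y(h)-b_iq_i\bigr)\ge L(F)+b_i\ell_i+\eta_i^n=C(F+b_ir^i).$$
This proves the claim. By Remark 2.2, and by comparison with the flow $U_Mr^M$,
$$\mathrm{SEQ}(\sigma)=\sum_ib_i\ell_i+x^n=\int_0^x\frac{\Lambda(n\eta^d)}{S_H(\eta)}\,d\eta,\qquad \mathrm{OPT}(\sigma)\le U_M\ell_M+U_M^n .$$

We now let $H\to\infty$. Define the bounded function
$$\mu(u)=nd\int_0^uy^{d-1}(y')^2=\frac{4d}{n}\int_0^u(\varphi')^2 .$$
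By dominated convergence,
$$\Lambda(n\eta^d)=nd\int_0^\eta S_H(z)\,z^{d-1}\,dz\ \longrightarrow\ \mu(y^{-1}(\eta)),$$
and the left side never exceeds its limit. It follows that
$$\mathrm{SEQ}(\sigma)\to\int\mu,\qquad U_M=\int_0^x\frac{d\eta}{S_H(\eta)}\to T,\qquad \ell_M\to\ell:=\mu(T)-nx^d\ge0 .$$
On $[\theta,T]$ we have $y'=1$ and hence $\mu=\ell+ny^d$. Since $\mu(0)=w(T)=0$, the equality cases of Lemma 3.5 give
$$\int\mu=\int\mu\nu-\int w\mu'=\ell\rho_dT+n\rho_dT^n-d\rho_dT^n=\rho_d\,(\ell T+T^n).$$
Thus $\liminf_{H\to\infty}\mathrm{SEQ}(\sigma)/\mathrm{OPT}(\sigma)\ge\rho_d$. $\square$

## 4. OTHER ONLINE ALGORITHMS

In the instances above, SEQ accepts a large load in order to save small fixed charges. In this section we determine, up to a constant factor, how much can be gained by avoiding this.

**Theorem 4.1.** *For common terminals and polynomial prices with nonnegative coefficients and degree at most $d$, there is a deterministic online algorithm with competitive ratio at most $7\cdot2^d/(d+1)$.*

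We first describe the algorithm. For all $z\ge0$ we have $C(zf)\le\max\{z,z^n\}\,C(f)$. If $\Phi(u)=0$ for some $u>0$, everything can be routed for free, so assume otherwise. Then
$$\ell(u):=\Phi(u)/u\ \text{ is nondecreasing},\qquad q(u):=\Phi(u)^{1/n}/u\ \text{ is nonincreasing}.$$
The function $\Phi$ is convex, and its right derivative satisfies $\Phi'(u)\ge\ell(u)$.

For $B,Y\ge0$ call a flow $h$ *$(B,Y)$-bounded* if
$$C(zh)\le zB+(zY)^n\qquad\text{for all }z\ge0 .$$
In this case $\gamma h$ is $(\gamma B,\gamma Y)$-bounded for every $\gamma\ge0$. The notion is also additive, by the usual proof of Minkowski's inequality (compare [12, Lemma 2]).

**Lemma 4.2.** *If $h_i$ is $(B_i,Y_i)$-bounded for $i=1,2$, then $h_1+h_2$ is $(B_1+B_2,Y_1+Y_2)$-bounded.*

*Proof.* By continuity we may assume $Y_1,Y_2>0$. With $\gamma_i=Y_i/(Y_1+Y_2)$, convexity gives
$$C(z(h_1+h_2))\le\sum_i\gamma_i\,C(zh_i/\gamma_i)\le z(B_1+B_2)+z^n(Y_1+Y_2)^n.\qquad\square$$

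Let $Q(B)$ be the least $Y$ for which some unit flow is $(B,Y)$-bounded, with $Q(B)=\infty$ if there is none. A finite value is attained, because it suffices to consider the compact set of convex combinations of paths. The function $Q$ is nonincreasing, and it is convex by Lemma 4.2. Dividing an optimal flow of value $u$ by $u$ shows that
$$Q(\ell(u))\le q(u). \tag{8}$$

Put $\beta=1+(2/n^2)^{1/n}$ and $c=\beta^n$. Then $\frac32\le\beta<2$ and $c>2$. The algorithm BUDGET gives commodity $k$ the budget
$$B_k=c\,\bigl(\Phi(U_k)-\Phi(U_{k-1})\bigr)$$
and routes it by a $(B_k,Y_k)$-bounded flow with the least possible $Y_k$. Thus $Y_k=b_kQ(B_k/b_k)$. This is finite by (8), since $B_k/b_k\ge\ell(U_k)$.

**Lemma 4.3.** *For every $U>0$ we have $I(U):=\int_0^UQ(c\Phi'(u))\,du\le\beta\,\Phi(U)^{1/n}$.*

*Proof.* Let $U^-=\inf\{u\ge0:c\Phi'(u)\ge\ell(U)\}$. Then $U^-\le U$, and integration over $[0,U^-]$ gives
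$$c\,\Phi(U^-)\le\ell(U)\,U^- . \tag{9}$$
By (8),
$$I(U)\le J(U):=I(U^-)+(U-U^-)\,q(U).$$
Also $I(U)\le\int_0^Uq\le n\Phi(U)^{1/n}$, because $\Phi(u)\le(u/U)\Phi(U)$ for $u\le U$. Hence $\Gamma:=\sup_{U>0}J(U)/\Phi(U)^{1/n}$ is finite. We show that $\Gamma\le\beta$.

Fix $U$ and let $v=U^-$. If $v=0$, then $J(U)=\Phi(U)^{1/n}$. Suppose that $v>0$. Then $\ell(v)<\ell(U)$ by (9), and $q(v)\ge q(U)$. For $v^-<u<v$ we have $\ell(v)\le c\Phi'(u)<\ell(U)$. So (8) and the convexity of $Q$ give
$$Q(c\Phi'(u))\le q(v)-\bigl(q(v)-q(U)\bigr)\frac{c\Phi'(u)-\ell(v)}{\ell(U)} .$$
Applying (9) to $v$, we find
$$\int_{v^-}^v\bigl(c\Phi'(u)-\ell(v)\bigr)\,du\ge(c-1)\Phi(v)\ge\tfrac c2\,\Phi(v).$$
Therefore
$$I(v)\le J(v)-\bigl(q(v)-q(U)\bigr)\frac{c\,\Phi(v)}{2\,\ell(U)} .$$

Put $\vartheta=v/U$, $\gamma=(\Phi(v)/\Phi(U))^{1/n}$, and $z=c\gamma^n$. Then $q(v)/q(U)=\gamma/\vartheta$. By (9) we have $z\le\vartheta\le1$, and so $\gamma\le1/\beta$. It follows that
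$$\frac{J(U)}{\Phi(U)^{1/n}}\le1-\vartheta+\Gamma\gamma-\frac z2\Bigl(\frac\gamma\vartheta-1\Bigr)\le1+\Gamma\gamma-\frac12\Bigl(\vartheta+\frac{z\gamma}{\vartheta}\Bigr)\le1+\Gamma\gamma-\sqrt{z\gamma}.$$
Let $\tau=\sqrt{z/\beta}$. Since $\beta\gamma=z^{1/n}\le1$,
$$\beta\gamma-\sqrt{z\gamma}\le z^{1/n}(1-\tau)\le\bigl(\beta\tau^2e^{-n\tau}\bigr)^{1/n}\le\Bigl(\frac{4\beta}{e^2n^2}\Bigr)^{1/n}\le\beta-1 .$$
Thus $J(U)/\Phi(U)^{1/n}\le\beta+\gamma(\Gamma-\beta)$. If $\Gamma>\beta$, taking the supremum over $U$ gives $\Gamma-\beta\le(\Gamma-\beta)/\beta$, a contradiction. $\square$

*Proof of Theorem 4.1.* The number $B_k/b_k$ is the mean of $c\Phi'$ over $[U_{k-1},U_k]$. Jensen's inequality therefore gives $\sum_kY_k\le I(U_K)$. By Lemmas 4.2 and 4.3,
$$\mathrm{BUDGET}(\sigma)\le\sum_kB_k+\Bigl(\sum_kY_k\Bigr)^n\le2c\,\mathrm{OPT}(\sigma).$$
To estimate $c$, write $\beta=2e^{-\delta}\cosh\delta$ with $\delta=\frac1n\ln(n/\sqrt2)$. Since $(\ln z)^2\le4z/e^2$ for $z\ge1$, we have $n\delta^2/2\le\sqrt2/e^2<\frac15$. With $\cosh\delta\le e^{\delta^2/2}$ we obtain
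$$2c\le4\sqrt2\,e^{1/5}\,\frac{2^d}{n}<7\cdot\frac{2^d}{n}.\qquad\square$$

The bound is best possible up to the constant.

**Theorem 4.4.** *For the instances of Theorem 4.1, no deterministic or randomized online algorithm has a competitive ratio less than $2^d/(10(d+1))$.*

*Proof.* Suppose that ALG is $c$-competitive, where now $c=\varepsilon2^d/n$ with $\varepsilon<\frac1{10}$. Choose a rational $\gamma$ with $2n^{1/n}\le\gamma<2n$ and a positive integer $K$. Let
$$q_i=\Bigl(\frac{\gamma}{2n}\Bigr)^i,\qquad \ell_i=\Bigl(\frac{\gamma^n}{2n}\Bigr)^i,\qquad i=1,\dots,K+1 .$$
We have $\ell_{i+1}/\ell_i\ge2^d$. The numbers $\pi_i$ form an increasing geometric sequence, so this is a menu, and $\pi_i\ge2^{d-1}\ell_i/q_i$.

In the network of Lemma 3.6 we release $K$ commodities with partial sums $U_i=(2n)^i$. The flow $U_ir^i$ shows that $\Phi(U_i)\le2\gamma^{ni}$. Let $h^i$ be the expected flow that ALG assigns to commodity $i$. The sequence might end after any commodity, and $C$ is convex. Hence
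$$C(h^1+\dots+h^i)\le2c\,\gamma^{ni}\qquad\text{for all }i\le K. \tag{10}$$
In particular, $L(h^i)\le2c\gamma^{ni}$. Lemma 3.6 iii) with $\pi=\pi_i$ and the bound $b_i\ge(1-\frac1{2n})U_i$ give
$$Y(h^i)\ge b_iq_i-\frac{L(h^i)}{\pi_i}\ge\gamma^i\Bigl(1-\frac{1+8\varepsilon}{2n}\Bigr).$$
We insert this into (10) for $i=K$, using Lemma 3.6 ii) and Bernoulli's inequality:
$$2c\ge\frac{1-8\varepsilon}{2}\Bigl(\sum_{i=0}^{K-1}\gamma^{-i}\Bigr)^n .$$
As $K\to\infty$, the sum tends to $\gamma/(\gamma-1)\ge4/\gamma$. Letting $\gamma\downarrow2n^{1/n}$ then gives $2c\ge(1-8\varepsilon)2^d/n$. This means $\varepsilon\ge\frac1{10}$, a contradiction. $\square$

By Proposition 3.3 and the last two theorems, the ratio of SEQ exceeds the best possible one by a factor of $\Theta(\sqrt d)$. These estimates do not separate the two for small $d$. For affine prices we can do so by exaggerating the slopes. Running a greedy algorithm on modified costs is a familiar device, see [3, 14].

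**Proposition 4.5.** *Consider common terminals and affine prices $\alpha_{a0}+\alpha_{a1}z$ with nonnegative coefficients. Running SEQ on the prices $\alpha_{a0}+\frac65\alpha_{a1}z$ is $\frac76$-competitive for the original prices. No online algorithm has a competitive ratio less than $\frac{13}{12}$.*

*Proof.* Let the total demand be $1$, and let $\xi$ be an optimal flow for the original prices. Apply Lemma 3.4 to the modified prices. The true cost of the algorithm is $\int_0^1\lambda-\frac1{10}\sum_a\alpha_{a1}f_a(1)^2$, and
$$\lambda\le\sum_a\bigl(\alpha_{a0}+\tfrac65\alpha_{a1}f_a\bigr)\xi_a,\qquad\lambda'\ge\tfrac65\sum_a\alpha_{a1}(f_a')^2 .$$
This time take $w(u)=\frac16+u$ on $[0,\frac13]$ and $w(u)=|\frac56-u|$ on $[\frac13,1]$. Integration by parts gives
$$\int_0^1\lambda\le2\int_{1/3}^{5/6}\lambda+\frac{\lambda(1)}6-\int_0^1w\lambda' .$$
In the resulting bound on the true cost, $\alpha_{a0}$ has the coefficient $\frac76\xi_a$. The coefficient of $\alpha_{a1}$ is
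$$\frac65\Bigl(\xi_a\int_0^{1/3}f_a'+2\xi_a\int_{1/3}^{5/6}wf_a'-\int_0^1w(f_a')^2\Bigr)+\frac{\xi_af_a(1)}5-\frac{f_a(1)^2}{10}.$$
Completing squares bounds it by
$$\frac65\,\xi_a^2\Bigl(\int_0^{1/3}\frac1{4w}+\int_{1/3}^{5/6}w\Bigr)+\frac{\xi_a^2}{10}=\Bigl(\frac{3\ln3}{10}+\frac14\Bigr)\xi_a^2\le\frac76\cdot\frac{\xi_a^2}2 .$$
This proves the first claim.

For the second, release a demand of $\frac34$ in the network of Proposition 3.1. Let $\eta$ be the expected flow on $(v,v')$, and note that (2) is convex in $\eta$. If $\eta\le\frac7{12}$, we stop. The cost is at least $\frac{11}{18}$, while the optimum is $\frac9{16}$. If $\eta>\frac7{12}$, we raise the total demand to $4$. The cost is then at least $8+\frac{385}{576}$, while the optimum is $8$. Both ratios exceed $\frac{13}{12}$. $\square$

## 5. FINAL COMMENTS AND FUTURE RESEARCH

With common terminals and affine prices, greedy routing loses less than 18 percent, whatever the network and the number of commodities. Our upper bounds use the network only through the fact that all commodities choose from the same family of arc sets. They therefore hold for splittable resource allocation with any common family of feasible sets. By Lemma 3.6, acyclic networks already contain the worst cases for SEQ in that larger class.

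Three questions remain open. We determined the best ratio of an online algorithm only up to a constant factor, and for affine prices only within $[\frac{13}{12},\frac76]$. The instances approaching $\rho_d$ use a growing number of commodities, and we do not know the exact ratio of SEQ for fixed $K\ge2$. Finally, we have not analyzed the running time of BUDGET, and it would be useful to reach the order $2^d/d$ with a rule as simple as SEQ.
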